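# ORTHOGONAL τ-FILTERING SUBSPACES AND COARSE SPACES WITH A STABLE ORTHOGONAL PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given symmetric positive semidefinite matrices $S,B$, a τ-filtering subspace is the range of a projection $P$ such that $\|u-Pu\|_B^2\le\tau\|u\|_S^2$ for all $u$. If $P$ can be adapted to the pair, the smallest dimension is the number $\nu$ of positive eigenvalues of $B-\tau S$. We ask how large the subspace must be if $P$ has to be orthogonal for a prescribed inner product, say the Euclidean one. Let $\kappa>1$ bound the ratio of the extreme nonzero eigenvalues of $B$, and relax the threshold to $\gamma\tau$ with $\gamma>1$. We prove that the worst case is exactly $\nu\lceil\ln\kappa/(2\operatorname{arccosh}\sqrt\gamma)\rceil$. Computing the smallest dimension for a given pair is NP-hard, whatever the relaxation. For a Boolean partition of unity, our construction enlarges a coarse space based on local splittings of a positive definite matrix $A$ so that its orthogonal projection is stable in the energy norm. The enlarged space gives one condition number bound for all shifts and fractional powers of $A$. For the one-dimensional Laplacian, a logarithmic enlargement is necessary for any coarse space that has the block Jacobi approximation property uniformly in the shift.

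**Key words.** preconditioners, domain decomposition, coarse spaces, orthogonal projection, Kantorovich inequality

**AMS subject classifications.** 65F08, 65N55, 15A45

## 1. Introduction

Two-level Schwarz methods are standard preconditioners for linear systems

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is sparse and symmetric positive definite (SPD). The subdomain solves control the largest eigenvalue of the preconditioned matrix, and a coarse space controls the smallest. In the GenEO method [16, 8], the coarse space comes from one generalized eigenvalue problem per subdomain. In [1], Al Daas and Grigori give this construction an algebraic form. They attach to each subdomain a pair $(S,B)$ of symmetric positive semidefinite (SPSD) matrices, where $S$ comes from a local splitting of $A$. They call a subspace $Z$ *τ-filtering* if an orthogonal projection $P$ onto $Z$ satisfies

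$$(u-Pu)^\top B(u-Pu)\le\tau\,u^\top Su\qquad\forall u, \tag{1.2}$$

and they express the smallest dimension of such a subspace as an eigenvalue count.

The inner product that defines $P$ is not named in [1]. The proofs there expand $u$ in eigenvectors, so that $P$ acts along the discarded ones. For definite $B$, this projection is $B$-orthogonal. Such a projection is all that the condition number bound of [1] needs, and later analyses [2, 13] also adapt the projection to the local matrices. The choice matters, however. For a simple case, let

$$B=\begin{pmatrix}1&\\&\kappa\end{pmatrix},\qquad S=\frac{\kappa}{1+\kappa}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Z=\operatorname{span}\{(1,1)^\top\}.$$

The $B$-orthogonal projection satisfies (1.2) with $\tau=1$. The Euclidean projection needs $\tau\ge(1+\kappa)^2/(4\kappa)$, and below this value only $Z=\mathbb R^2$ works.

This leads to our question: *how small can a τ-filtering subspace be when the inner product of the projection is prescribed?*

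A prescribed inner product appears as soon as a mass matrix accompanies $A$. In [18], the authors show that stability of the $L^2$ projection in the energy norm is necessary and sufficient for the quasi-optimality of Galerkin methods for parabolic equations. In [6, 4, 7], such stability is proved for finite element spaces, under assumptions on the mesh or the coefficients. In [3], operator inequalities transfer multilevel preconditioners to fractional powers of the Laplacian. For an arbitrary SPD matrix and an arbitrary subspace, the available estimate is the Kantorovich inequality [15], whose constant grows linearly with the condition number. To our knowledge, the number of vectors that must be added to a subspace to improve this constant has not been determined.

The paper is organized as follows. Section 2 collects known results. Section 3 contains the main theorems.

- Theorem 3.6 gives the exact worst-case dimension. It rests on an extension of the Kantorovich inequality: a subspace can be enlarged by a factor $p$ so that $\kappa$ is replaced by $\kappa^{1/p}$ in the constant, and this is optimal.
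- Theorem 3.7 determines the worst case for each fixed SPD matrix $B$ within a factor 6, provided that the threshold is at least doubled.
- Theorem 3.8 shows that the smallest dimension for a given pair is NP-hard to compute.

In section 4 we build, for a Boolean partition of unity, a coarse space whose orthogonal projection is stable in the energy norm. It serves all operator monotone functions of $A$ at once. In section 5 we show that its dimension has the optimal order on a model problem. Section 6 concludes.

Our upper bounds cut vectors along spectral intervals. This device is borrowed from the proof of the Weyl–von Neumann theorem [12, section X.2]. The exact matching lower bound relies on a reverse Kantorovich inequality, Lemma 3.4.

**Notation.** We write $X\preceq Y$ if $Y-X$ is SPSD, and $\|u\|_B^2=u^\top Bu$. For SPD $B$, $\|X\|_B$ is the induced operator norm. Norms without a subscript are Euclidean. For SPSD $B\ne0$, $\kappa(B)$ is the ratio of the largest to the smallest nonzero eigenvalue. The Euclidean orthogonal projection onto $Z$ is $P_Z$, and $Q_Z=I-P_Z$. An inner product given by an SPD matrix $M$ reduces to the Euclidean one by the change of variables $u\mapsto M^{1/2}u$. For $\rho,\gamma\ge1$ we set

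$$c(\rho)=\frac{(1+\rho)^2}{4\rho},\qquad \rho_\gamma=\left(\sqrt\gamma+\sqrt{\gamma-1}\right)^2 .$$

The function $c$ is strictly increasing, $c(\rho_\gamma)=\gamma$, and $\ln\rho_\gamma=2\operatorname{arccosh}\sqrt\gamma$.

## 2. Background

We first recall the eigenvalue count and some facts about projections. We then fix the domain decomposition setting.

### 2.1. Auxiliary lemmas

Let $S,B\in\mathbb R^{m\times m}$ be SPSD and let $\tau>0$. From now on, a subspace $U$ is called *τ-filtering* if

$$\min_{z\in U}\|u-z\|_B^2\le\tau\|u\|_S^2\qquad\forall u\in\mathbb R^m .$$

This leaves the projection free. We denote by $\nu(\tau)$ the number of positive eigenvalues of $B-\tau S$. The next lemma is a form of [1, Lemma 2.4] that allows both matrices to be singular.

**Lemma 2.1.** *The smallest dimension of a τ-filtering subspace is $\nu(\tau)$.*

*Proof.* Two SPSD matrices can be diagonalized by one congruence. Let $u_1,\dots,u_m$ be the corresponding basis. The span of the $u_k$ with $\|u_k\|_B^2>\tau\|u_k\|_S^2$ is τ-filtering, and its dimension is $\nu(\tau)$ by Sylvester's law of inertia. Conversely, let $U$ be τ-filtering. Every $u$ that is $B$-orthogonal to $U$ satisfies $\|u\|_B^2\le\tau\|u\|_S^2$. These vectors form a subspace of codimension at most $\dim U$, so $\nu(\tau)\le\dim U$. ∎

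Lemma 2.2 is the matrix Kantorovich inequality [15], written for projections.

**Lemma 2.2.** *Let $B$ be SPD with $\kappa(B)\le\rho$, and let $Q$ be an orthogonal projection. Then $QBQ\preceq c(\rho)B$.*

*Proof.* Scale $B$ so that its spectrum lies in $[1,\rho]$. Then $B+\rho B^{-1}\preceq(1+\rho)I$. Let the columns of $V$ be an orthonormal basis of $\operatorname{range}(Q)$, and set $Y=V^\top B^{-1}V$. We have

$$V^\top BV\preceq(1+\rho)I-\rho Y\preceq c(\rho)Y^{-1}.$$

Moreover, $VY^{-1}V^\top\preceq B$, because $B^{-1/2}VY^{-1}V^\top B^{-1/2}$ is an orthogonal projection. The result follows. ∎

**Lemma 2.3.** *Let $B$ be SPD.*

1. *If $X^2=X$ and $X\ne0,I$, then $\|X\|_B=\|I-X\|_B$.*
2. *If $Q\ne0$ is an orthogonal projection, then its range contains a unit vector $w$ with $(w^\top Bw)(w^\top B^{-1}w)\le\|Q\|_B^2$.*

*Proof.* For the first statement see [17]. For the second, let $w$ be a unit eigenvector of the compression of $B^{-1}$ to $\operatorname{range}(Q)$. Then $QB^{-1}w=\mu w$ with $\mu=w^\top B^{-1}w$. The vector $u=B^{-1}w$ satisfies $\|Qu\|_B^2=\mu^2\,w^\top Bw$ and $\|u\|_B^2=\mu$. ∎

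A continuous function $f:[0,\infty)\to[0,\infty)$ is *operator monotone* if $0\preceq X\preceq Y$ implies $f(X)\preceq f(Y)$. Examples are $x+\sigma$ for $\sigma\ge0$, and $x^\alpha$ for $0<\alpha\le1$.

**Lemma 2.4.** *Let $f$ be operator monotone and $X$ be SPSD. Then $f(\theta X)\preceq\theta f(X)$ for $\theta\ge1$, and $Qf(X)Q\preceq f(QXQ)$ for every orthogonal projection $Q$.*

*Proof.* The first inequality holds because $f$ is concave [5, Theorem V.2.5] and $f(0)\ge0$. The second is Hansen's inequality [10]. ∎

### 2.2. Two-level additive Schwarz preconditioner

We use the setting of [1]. The unknowns are partitioned into $N$ subdomains. The matrix $R_{i,0}$ restricts to the interior unknowns of subdomain $i$, and $R_i$ restricts to these unknowns and their neighbors in the graph of $A$. We set

$$B_i=R_{i,0}AR_{i,0}^\top,\qquad J=\sum_{i=1}^NR_{i,0}^\top B_iR_{i,0}.$$

Let $k_c$ be the number of colors needed so that the spaces $\operatorname{range}(R_i^\top)$ of one color are mutually $A$-orthogonal. Then $A\preceq k_cJ$. If the columns of $R_0^\top$ form a basis of a coarse space $\mathcal Z$, the two-level preconditioner is

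$$M_{ASM,2}^{-1}=\sum_{i=0}^NR_i^\top(R_iAR_i^\top)^{-1}R_i .$$

**Lemma 2.5.** *Suppose that every $u$ can be written as $\sum_{i=0}^Nu_i$ with $u_i\in\operatorname{range}(R_i^\top)$ and $\sum_{i}\|u_i\|_A^2\le C\|u\|_A^2$. Then $\kappa(M_{ASM,2}^{-1}A)\le(k_c+1)C$.*

*Proof.* See [1, Lemmas 2.2 and 2.7] or [8, Chapter 7]. ∎

## 3. Orthogonal τ-filtering subspaces

We now prescribe the projection. We first construct subspaces, then show that the construction is optimal in the worst case, and finally consider individual pairs.

**Definition 3.1.** *A subspace $Z$ is orthogonally τ-filtering for $(S,B)$ if $Q_ZBQ_Z\preceq\tau S$. The smallest dimension of such a subspace is denoted by $d(\tau)$.*

By Lemma 2.1, $\nu(\tau)\le d(\tau)\le m$.

### 3.1. Construction

Let $0<\lambda_1\le\dots\le\lambda_r$ be the nonzero eigenvalues of $B$, with orthonormal eigenvectors $v_1,\dots,v_r$. A *ρ-partition* divides $\{1,\dots,r\}$ into groups $I_1,\dots,I_p$ of consecutive indices such that $\lambda_k\le\rho\lambda_l$ whenever $k$ and $l$ are in the same group. For an integer $\nu_0\ge0$, define

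$$\omega(\rho,\nu_0)=\min_{\rho\text{-partitions}}\ \sum_{j}\min(\nu_0,|I_j|).$$

If $\kappa(B)\le\kappa$ and $\kappa,\rho>1$, then

$$\omega(\rho,\nu_0)\le\nu_0\left\lceil\frac{\ln\kappa}{\ln\rho}\right\rceil. \tag{3.1}$$

**Theorem 3.2.** *Let $S,B$ be SPSD and let $U$ be τ-filtering. Given a ρ-partition, set*

$$E_j=\sum_{k\in I_j}v_kv_k^\top,\qquad Z=E_1U\oplus\dots\oplus E_pU. \tag{3.2}$$

*Then $Q_ZBQ_Z\preceq c(\rho)B$, and $Z$ is orthogonally $c(\rho)\tau$-filtering. If $B$ is definite, then $Z\supset U$. In particular, for $\gamma>1$,*

$$d(\gamma\tau)\le\omega\big(\rho_\gamma,\nu(\tau)\big). \tag{3.3}$$

*Proof.* Write $Q=Q_Z$. The mutually orthogonal spaces $\ker(B),\operatorname{range}(E_1),\dots,\operatorname{range}(E_p)$ are invariant under both $B$ and $Q$. Lemma 2.2, applied in each $\operatorname{range}(E_j)$, gives $QBQ\preceq c(\rho)B$.

Any $z\in U$ is the sum of $\sum_jE_jz\in Z$ and a vector of $\ker(B)$. Hence $BQz=0$, and $z\in Z$ if $B$ is definite. It follows that

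$$\|Qu\|_B^2=\|Q(u-z)\|_B^2\le c(\rho)\|u-z\|_B^2\qquad\forall z\in U.$$

Minimizing over $z$ proves the filtering property. Finally, $\dim E_jU\le\min(\dim U,|I_j|)$, so (3.3) follows from Lemma 2.1. ∎

### 3.2. The exact worst case

For SPD $B$ and a subspace $U$, let $S_U$ be the SPSD matrix defined by

$$\|u\|_{S_U}^2=\min_{z\in U}\|u-z\|_B^2 .$$

For these pairs, orthogonal filtering amounts to finding a stable enlargement of $U$.

**Lemma 3.3.** *For the pair $(S_U,B)$ we have $\nu(1)=\dim U$. A subspace $Z$ is orthogonally γ-filtering if and only if $Z\supset U$ and $\|Q_Z\|_B^2\le\gamma$.*

*Proof.* The matrix $B-S_U$ is SPSD of rank $\dim U$. If $Q_ZBQ_Z\preceq\gamma S_U$, then $Q_Z$ vanishes on $U$, and $\|Q_Z\|_B^2\le\gamma$ because $S_U\preceq B$. Conversely, if $Z\supset U$ and $\|Q_Z\|_B^2\le\gamma$, then $\|Q_Zu\|_B^2=\|Q_Z(u-z)\|_B^2\le\gamma\|u-z\|_B^2$ for all $z\in U$. ∎

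The Kantorovich inequality bounds $(w^\top Bw)(w^\top B^{-1}w)$ from above. The next lemma shows that a single linear constraint on $w$ can force a lower bound with the same constant.

**Lemma 3.4.** *Let $\rho>1$, and let $\lambda_0,\dots,\lambda_p$ be positive with $\lambda_{j+1}\ge\rho\lambda_j$. If $w_0+\dots+w_p=0$, then for every $t>0$*

$$\sum_{j=0}^p\left(\frac{\lambda_j}{t}+\frac{t}{\lambda_j}\right)w_j^2\ \ge\ \left(\rho^{1/2}+\rho^{-1/2}\right)\sum_{j=0}^pw_j^2 .$$

*Proof.* Set $a_j=\rho^{-1/2}\lambda_j$, $b_j=\rho^{1/2}\lambda_j$, and

$$g_j=\frac{\lambda_j}{t}+\frac t{\lambda_j}-\rho^{1/2}-\rho^{-1/2}=\frac{(t-a_j)(t-b_j)}{\lambda_jt}.$$

We must show that $\sum_jg_jw_j^2\ge0$. The intervals $(a_j,b_j)$ are disjoint. If none of them contains $t$, then all $g_j$ are nonnegative and we are done.

Otherwise $t\in(a_k,b_k)$ for exactly one $k$. Then $g_k<0$, and $g_j>0$ for $j\ne k$. With $\eta=t/(\rho^{1/2}-\rho^{-1/2})$, partial fractions give

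$$\frac1{g_j}=\eta\left(\frac1{t-b_j}-\frac1{t-a_j}\right)\qquad\forall j.$$

For $j\neq k$, the bracket equals $\int_{a_j}^{b_j}(t-x)^{-2}dx$. Since the intervals are disjoint,

$$\sum_{j\ne k}\frac1{g_j}\le\eta\int_{\mathbb R\setminus(a_k,b_k)}\frac{dx}{(t-x)^2}=\eta\left(\frac1{t-a_k}+\frac1{b_k-t}\right)=\frac1{|g_k|}.$$

The constraint and the Cauchy–Schwarz inequality now yield

$$w_k^2=\Big(\sum_{j\ne k}w_j\Big)^2\le\frac1{|g_k|}\sum_{j\ne k}g_jw_j^2,$$

which is the required inequality. ∎

The case $p=1$ of the following proposition is the Kantorovich inequality.

**Proposition 3.5.** *Let $\kappa>1$, and let $p,\nu_0\ge1$ be integers.*

1. *For every SPD $B$ with $\kappa(B)\le\kappa$ and every subspace $U$ of dimension $\nu_0$, there is $Z\supset U$ with $\dim Z\le p\nu_0$ and $\|P_Z\|_B^2\le c(\kappa^{1/p})$.*
2. *There are an SPD matrix $B$ of order $(p+1)\nu_0$ with $\kappa(B)=\kappa$ and a subspace $U$ of dimension $\nu_0$ such that every proper subspace $Z\supset U$ satisfies $\|P_Z\|_B^2=\|Q_Z\|_B^2\ge c(\kappa^{1/p})$.*

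*Proof.* Set $\rho=\kappa^{1/p}$. For the first statement, apply Theorem 3.2 to $(S_U,B)$ with $\tau=1$ and a ρ-partition into at most $p$ groups. Then use the first part of Lemma 2.3.

For the second statement, let $B$ be the direct sum of $\nu_0$ copies of $\operatorname{diag}(1,\rho,\dots,\rho^p)$. Let $U$ consist of the vectors that are constant on each copy. If $Z\supset U$ is proper, Lemma 2.3 gives $\|P_Z\|_B=\|Q_Z\|_B$ and a unit vector $w\perp Z$ with

$$(w^\top Bw)(w^\top B^{-1}w)\le\|Q_Z\|_B^2 .$$

Since $w\perp U$, the entries of $w$ sum to zero on each copy. We apply Lemma 3.4 to all copies with the same $t$ and add the inequalities:

$$t^{-1}w^\top Bw+t\,w^\top B^{-1}w\ge\rho^{1/2}+\rho^{-1/2}\qquad\forall t>0 .$$

Minimizing over $t$ gives $(w^\top Bw)(w^\top B^{-1}w)\ge c(\rho)$. ∎

**Theorem 3.6.** *Let $\kappa>1$, $\gamma>1$, $\tau>0$, and let $\nu_0\ge1$ be an integer. Over all SPSD pairs $(S,B)$, of any order, with $\kappa(B)\le\kappa$ and $\nu(\tau)\le\nu_0$,*

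$$\max d(\gamma\tau)=\nu_0\left\lceil\frac{\ln\kappa}{2\operatorname{arccosh}\sqrt\gamma}\right\rceil. \tag{3.4}$$

*For $\gamma=1$ there is no bound: for every $m\geq2$ there is a pair of order $m$ with $\kappa(B)=\kappa$, $\nu(\tau)=1$, and $d(\tau)=m$.*

*Proof.* By scaling $S$ we may assume that $\tau=1$. Let $q$ be the ceiling in (3.4). The upper bound $q\nu_0$ follows from (3.1) and (3.3).

If $q=1$, the bound is attained by $B=I_{\nu_0}$ and $S=0$. If $q\ge2$, take $B$ and $U$ from the second part of Proposition 3.5 with $p=q-1$, and let $S=S_U$. Since $q-1<\ln\kappa/\ln\rho_\gamma$, we have $c(\kappa^{1/p})>\gamma$. By Lemma 3.3, the only orthogonally γ-filtering subspace is the whole space, whose dimension is $q\nu_0$.

The last statement follows in the same way with $\nu_0=1$ and $p=m-1$, because $c(\kappa^{1/p})>1$. ∎

Table 3.1 shows that the factor in (3.4) is moderate even when $B$ is very ill conditioned.

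*Table 3.1. The exact worst-case factor $\lceil\ln\kappa/\ln\rho_\gamma\rceil$.*

| | $\kappa=10^4$ | $\kappa=10^8$ | $\kappa=10^{12}$ |
|---|---|---|---|
| $\gamma=2$ | 6 | 11 | 16 |
| $\gamma=10$ | 3 | 6 | 8 |
| $\gamma=100$ | 2 | 4 | 5 |

### 3.3. The worst case for a fixed matrix B

The extremal matrices above have geometrically spaced eigenvalues. We now show that (3.3) is sharp, up to an absolute constant, for every SPD matrix $B$. The selection step in the proof is an elementary case of the duality between chains and antichains in [9].

**Theorem 3.7.** *Let $B$ be SPD, $\tau>0$, $\gamma\ge2$, and $\nu_0\ge1$. Over all SPSD matrices $S$ with $\nu(\tau)\le\nu_0$,*

$$\tfrac16\,\omega(\rho_\gamma,\nu_0)\le\max_Sd(\gamma\tau)\le\omega(\rho_\gamma,\nu_0).$$

*Proof.* The upper bound is (3.3). For the lower bound, assume that $\tau=1$ and set $\rho=(4\sqrt\gamma+1)^2$. Since $\sqrt{\rho_\gamma}\ge\sqrt\gamma+1$, we have $\rho\le\rho_\gamma^3$. Each group of a ρ-partition can thus be divided into at most three groups of ratio at most $\rho_\gamma$, and

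$$\omega(\rho_\gamma,\nu_0)\le3\,\omega(\rho,\nu_0). \tag{3.5}$$

Scan the indices $j=1,\dots,m$ in increasing order. Select $j$ unless $\nu_0$ previously selected indices $i$ satisfy $\lambda_j\le\rho\lambda_i$. Let $j_1<\dots<j_s$ be the selected indices. By construction, $\lambda_{j_{k+\nu_0}}>\rho\lambda_{j_k}$.

We claim that $\omega(\rho,\nu_0)\le s$. Take the largest rejected index $j$, and form the group that runs from the $\nu_0$th selected index before $j$ up to $j$. This group has ratio at most $\rho$ and contains exactly $\nu_0$ selected indices. Repeat with the indices below the group. The indices left over are all selected, and we make them singletons. For this ρ-partition, $\sum\min(\nu_0,|I_j|)=s$, which proves the claim.

Now divide the $j_k$ into chains according to $k$ modulo $\nu_0$. For each chain, form the sum of its eigenvectors $v_j$. Let $U$ be the span of these sums and let $S=S_U$, so that $\nu(1)\le\nu_0$. Let $Z$ be orthogonally γ-filtering, and write $Q=Q_Z$. By Lemma 3.3,

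$$\sqrt{\lambda_i}\,|v_i^\top Qv_j|\le\|Qv_j\|_B\le\sqrt{\gamma\lambda_j}.$$

As $Q$ is symmetric, $|v_i^\top Qv_j|\le\sqrt\gamma\,\rho^{-l/2}$ whenever $i$ and $j$ are $l$ steps apart in a chain. Since $Q$ annihilates the sum of each chain, every selected $j$ satisfies

$$v_j^\top Qv_j\le2\sqrt\gamma\sum_{l\ge1}\rho^{-l/2}=\tfrac12 .$$

Hence $\dim Z=\operatorname{trace}(P_Z)\ge s/2$. We conclude by the claim and (3.5). ∎

### 3.4. Individual pairs

The number $\nu(\tau)$ is obtained from one eigenvalue problem. Unless P = NP, no such procedure can give $d(\tau)$, even if an arbitrary relaxation of the threshold is allowed.

**Theorem 3.8.** *Given a graph on $m\ge2$ vertices and an integer $\gamma\ge2$, one can construct integer SPD matrices $S,B$ of order $m$, in time polynomial in $m$ and $\ln\gamma$, such that $d(\tau)$ equals the size of a minimum vertex cover for every $\tau\in[2,\gamma]$. In particular, it is NP-hard to compute a number between $d(\gamma)$ and $d(2)$.*

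*Proof.* Set $t=32m^4\gamma$, $\beta=t^m$, and $D=\operatorname{diag}(\beta,\beta^2,\dots,\beta^m)$. For a matrix $X$, write $\hat X=DXD^{-1}$. Define the strictly lower triangular matrix $W$ by $W_{ji}=(t/\beta)^{j-i}$ if $j>i$ and $\{i,j\}$ is an edge, and by $W_{ji}=0$ otherwise. The nonzero entries of $\hat W$ are then $t^{j-i}$. Let

$$F=I-W,\qquad B=D^2,\qquad S=F^\top BF .$$

Since $DF=D-\hat WD$, these matrices $S$ and $B$ have integer entries, of polynomial length. For an orthogonal projection $Q$, set $C=QF^{-1}$. Then

$$QBQ\preceq\tau S\iff\|\hat C\|^2\le\tau .$$

Let $\alpha$ be the largest size of an independent set. We prove that $d(2)\le m-\alpha\le d(\gamma)$. This suffices, because $d$ is nonincreasing and minimum vertex cover is NP-hard [11].

*Upper bound.* Let $R$ be the restriction matrix of an independent set of size $\alpha$, so that $RWR^\top=0$. Let $Q$ be the orthogonal projection onto $\operatorname{range}(F^\top R^\top)$, which has dimension $\alpha$. Then

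$$C=F^\top R^\top\big(I+RWW^\top R^\top\big)^{-1}R .$$

With $H=DW^\top D^{-1}$, this gives

$$\hat C=(I-H)R^\top\big(I+R\hat WHR^\top\big)^{-1}R .$$

The nonzero entries of $H$ are $(t/\beta^2)^{j-i}$ with $j>i$. Hence $\|H\|\le mt/\beta^2\le1/10$ and $\|\hat W\|\,\|H\|\le m^2t^m/\beta^2\le1/10$. It follows that $\|\hat C\|^2\le(11/9)^2<2$.

*Lower bound.* Suppose that $\|\hat C\|^2\le\gamma$. Since $\|W\|\le m/t\le1/2$, we have $\|C\|\le2$ and $\|C-Q\|=\|CW\|\le2m/t$. In particular, the entries of $\hat C$ above the diagonal are at most $2/\beta$ in modulus. From $Q=CF$ and $Q^2=Q$ we obtain $CWC=C^2-C$, and therefore $\|\hat C\hat W\hat C\|\le2\gamma$.

Let $\{i,j\}$ be an edge with $i<j$. The entry $(j,i)$ of $\hat C\hat W\hat C$ is $\sum_{k,l}\hat C_{jk}\hat W_{kl}\hat C_{li}$. Its terms are of three kinds.

- The term with $(k,l)=(j,i)$ equals $C_{jj}C_{ii}\,t^{j-i}$.
- Any other term with $k\le j$ and $l\ge i$ has $k-l\le j-i-1$. Its modulus is at most $\gamma t^{j-i-1}$.
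- A term with $k>j$ or $l<i$ contains an entry of $\hat C$ above the diagonal. Its modulus is at most $2\sqrt\gamma\,t^{m-1}/\beta\le\gamma$.

Consequently,

$$|C_{ii}C_{jj}|\le\frac{(m^2+2)\gamma}{t}\le\frac1{16m^2}.$$

The set of indices $i$ with $|C_{ii}|>1/(4m)$ is therefore independent. For all other indices, $Q_{ii}\le1/(4m)+2m/t\le1/(2m)$. Thus $\operatorname{rank}(Q)=\operatorname{trace}(Q)\le\alpha+1/2$, and $\operatorname{rank}(Q)\le\alpha$. ∎

*Remark 3.9.* The matrices in Theorem 3.8 have exponentially large condition numbers. For any pair with $\kappa(B)>1$, the construction (3.2) gives an orthogonally γτ-filtering subspace of dimension at most $\lceil\ln\kappa(B)/\ln\rho_\gamma\rceil\,d(\tau)$, since $\nu(\tau)\le d(\tau)$.

## 4. Coarse spaces with a stable orthogonal projection

We return to the matrix $A$ of (1.1). Let $\tilde A_1,\dots,\tilde A_N$ be algebraic local SPSD splittings in the sense of [1, Definition 3.1]. We use only that they are SPSD and satisfy

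$$\sum_{i=1}^N\tilde A_i\preceq k_mA. \tag{4.1}$$

We take the Boolean partition of unity, which equals one on the interior unknowns of each subdomain. The overlapping unknowns can then be eliminated from the local eigenvalue problems, as in [14, section 2]. This leaves the pairs $(S_i,B_i)$, where

$$v^\top S_iv=\min\{u^\top\tilde A_iu\ :\ R_{i,0}u=v\}.$$

Let $U_i$ be a smallest τ-filtering subspace for $(S_i,B_i)$, and let $\nu_i$ be its dimension. Following [1], we call $\bigoplus_iR_{i,0}^\top U_i$ the ALS coarse space.

**Definition 4.1** (orthogonal ALS). *Let $\gamma>1$. Let $Z_i$ be obtained from $U_i$ by (3.2), with a $\rho_\gamma$-partition for $B_i$ that attains $\omega(\rho_\gamma,\nu_i)$. The orthogonal ALS is*

$$\mathcal Z=\bigoplus_{i=1}^NR_{i,0}^\top Z_i .$$

The space $\mathcal Z$ contains the ALS coarse space, and by (3.1),

$$\dim\mathcal Z\le\sum_{i=1}^N\nu_i\max\left(1,\left\lceil\frac{\ln\kappa(B_i)}{\ln\rho_\gamma}\right\rceil\right). \tag{4.2}$$

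Only local condition numbers appear in this bound.

**Theorem 4.2.** *Let $P=P_{\mathcal Z}$, $Q=I-P$, and $\theta=\max(1,\gamma\tau k_m)$. Let $f\not\equiv0$ be operator monotone. Then*

$$Qf(J)Q\preceq\theta f(A),\qquad\|P\|_{f(A)}^2\le k_c\theta, \tag{4.3}$$

*and the preconditioner $M_f=Pf(A)P+Qf(J)Q$ satisfies*

$$\kappa\big(M_f^{-1}f(A)\big)\le(k_c+1)^2\theta. \tag{4.4}$$

*The bound in (4.4) also holds, for every $\sigma\ge0$, for the two-level additive Schwarz preconditioner of $A+\sigma I$ with coarse space $\mathcal Z$.*

*Proof.* The projection $Q$ is block diagonal, with blocks $Q_{Z_i}$. By Theorem 3.2 and (4.1),

$$\|Qu\|_J^2\le\gamma\tau\sum_i\|R_{i,0}u\|_{S_i}^2\le\gamma\tau\sum_iu^\top\tilde A_iu\le\theta\|u\|_A^2 .$$

Lemma 2.4 and the monotonicity of $f$ then give

$$Qf(J)Q\preceq f(QJQ)\preceq f(\theta A)\preceq\theta f(A),\qquad f(A)\preceq f(k_cJ)\preceq k_cf(J).$$

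The matrix $f(A)$ is definite, because $f$ is concave, nonnegative, and not zero. We obtain $\|Q\|_{f(A)}^2\le k_c\theta$. Lemma 2.3 transfers this bound to $P$, the cases $P=0$ and $P=I$ being trivial. This proves (4.3), and hence

$$\|u\|_{M_f}^2=\|Pu\|_{f(A)}^2+\|Qu\|_{f(J)}^2\le(k_c+1)\theta\,\|u\|_{f(A)}^2. \tag{4.5}$$

In the other direction,

$$\|u\|_{f(A)}^2\le\left(\|Pu\|_{f(A)}+\sqrt{k_c}\,\|Qu\|_{f(J)}\right)^2\le(k_c+1)\|u\|_{M_f}^2 .$$

These two inequalities give (4.4).

Finally, take $f(x)=x+\sigma$, $u_0=Pu$, and $u_i=R_{i,0}^\top R_{i,0}Qu$ for $i\ge1$. Then (4.5) is the hypothesis of Lemma 2.5 for $A+\sigma I$, with $C=(k_c+1)\theta$. Subdomains of one color are disjoint, so the coloring remains valid for $A+\sigma I$. ∎

The decomposition $\mathbb R^n=\mathcal Z\oplus\mathcal Z^\perp$ does not depend on $f$, and $Qf(J)Q$ is block diagonal. The theorem extends to an SPD mass matrix that is block diagonal with respect to the subdomains, by the change of variables in the notation paragraph.

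*Remark 4.3.* The lower bounds of section 3.2 occur for actual splittings. Let $(S,B)$ be one of the extremal pairs $(S_U,B)$ in Theorem 3.6, and set $G=(B-S)^{1/2}$. Then

$$A=\begin{pmatrix}B&G\\G&2I\end{pmatrix}\quad\text{is SPD, and}\quad\tilde A_1=\begin{pmatrix}B&G\\G&I\end{pmatrix}$$

is a local SPSD splitting of $A$ for the first block. Its local pair is $(S,B)$.

*Remark 4.4.* For a medium with few materials, the enlargement factor is bounded independently of the contrast. Suppose that $B_i=\sum_{q=1}^ra_qK_q$, with $a_1\ge\dots\ge a_r>0$ and $K_q$ SPSD. Suppose also that the nonzero eigenvalues of all partial sums $K_1+\dots+K_q$ lie in $[\mu,\Lambda]$, where $0<\mu<\Lambda$. Let $r_q$ be the rank of the $q$th partial sum, and let $r_0=0$. We have

$$a_q(K_1+\dots+K_q)\preceq B_i\preceq\sum_{l<q}a_lK_l+a_q\Lambda I .$$

By the min-max principle, the $k$th largest eigenvalue of $B_i$ lies in $[a_q\mu,a_q\Lambda]$ for $r_{q-1}<k\le r_q$. Hence $\dim Z_i\le\nu_i\,r\lceil\ln(\Lambda/\mu)/\ln\rho_\gamma\rceil$, whatever the coefficients $a_q$.

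## 5. A model problem

The pairs in section 3 were chosen to be extremal. We now show that the logarithmic factor is already present for the Laplacian. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n=N\ell$, with $N\ge2$ subdomains of $\ell\geq2$ consecutive unknowns. For $\theta\ge1$, consider the approximation property

$$\min_{z\in\mathcal Z}\|u-z\|_{J+\sigma I}^2\le\theta\,\|u\|_{A+\sigma I}^2\qquad\forall u\in\mathbb R^n. \tag{5.1}$$

The matrix $J-A$ has $N-1$ positive eigenvalues. By Lemma 2.1, for each fixed $\sigma\ge0$ a space of dimension $N-1$ satisfies (5.1) with $\theta=1$.

A space that is orthogonally θ-filtering for $(A,J)$ satisfies (5.1) for all $\sigma\ge0$ at once. The following lower bound uses only this consequence. It therefore allows a nonlocal coarse space and a different projection for each shift.

**Theorem 5.1.** *Suppose that $\mathcal Z\subset\mathbb R^n$ satisfies (5.1) for all $\sigma\ge0$, and let $s=\lceil150\,\theta\rceil$. Then*

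$$\dim\mathcal Z\ge(N-1)\left\lfloor\frac{\ln(\ell/2)}{2\ln s}\right\rfloor .$$

*Proof.* Let $p$ denote the floor, and assume that $p\ge1$. For $1\le j\le p$, set $L_j=s^{2j}$ and $l_j=s^{2j-1}$. These numbers are at most $\ell/2$. Let $x_k=k\ell$ for $1\le k<N$.

Let $\Phi_j\in\mathbb R^{n\times(N-1)}$ have the columns $\max(0,1-|x-x_k|/L_j)$, where $x=1,\dots,n$. These columns have disjoint supports and are $A$-orthogonal. Each has squared $A$-norm $2/L_j$ and squared Euclidean norm at most $L_j$. Set $\sigma_j=L_j^{-2}$, and write $\Phi_j=Y_j+\Xi_j$, where $Y_j$ is the $(J+\sigma_jI)$-orthogonal projection of $\Phi_j$ onto $\mathcal Z$. By (5.1),

$$\|J^{1/2}\Xi_j\|^2\le\frac{3\theta}{L_j},\qquad\|\Xi_j\|^2\le3\theta L_j .$$

Let $\Psi_i\in\mathbb R^{n\times(N-1)}$ be the matrix whose $k$th column averages over the last $l_i$ unknowns of subdomain $k$. Then $\|\Psi_i\|^2=1/l_i$. The block $B_k$ imposes a zero value at $x_k+1$, so $|v(x)|^2\le l_i\|v\|_{B_k}^2$ on these unknowns. Hence $\|J^{-1/2}\Psi_i\|^2\le l_i$.

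Put $r=|2j-2i+1|$. The matrix $\Psi_i^\top\Phi_j$ is a multiple of the identity, and we distinguish two cases.

- If $i\le j$, then $l_i/L_j=s^{-r}$. We have $\|\Psi_i^\top\Phi_j-I\|\le s^{-r}$ and $\|\Psi_i^\top\Xi_j\|\le\|J^{-1/2}\Psi_i\|\,\|J^{1/2}\Xi_j\|\le\sqrt{3\theta}\,s^{-r/2}$.
- If $i>j$, then $L_j/l_i=s^{-r}$. We have $\|\Psi_i^\top\Phi_j\|\le s^{-r}$ and $\|\Psi_i^\top\Xi_j\|\le\|\Psi_i\|\,\|\Xi_j\|\le\sqrt{3\theta}\,s^{-r/2}$.

Let $T$ be the block upper triangular matrix with $T_{ij}=I$ for $i\le j$. Each block of $(\Psi_i^\top Y_j)_{i,j}-T$ has norm at most $3\sqrt\theta\,s^{-r/2}$. Each odd value of $r$ occurs at most twice in a block row or block column. The norm of the difference is therefore at most

$$\frac{6\sqrt{\theta/s}}{1-1/s}<\frac12 .$$

The inverse of $T$ is the identity minus a block shift, so $\|T^{-1}\|\le2$. Thus $(\Psi_i^\top Y_j)_{i,j}$ is nonsingular, and the $p(N-1)$ columns of $Y_1,\dots,Y_p$ are linearly independent vectors of $\mathcal Z$. ∎

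The orthogonal ALS attains this order. Let $\tilde A_i$ be the sum of the element matrices that touch the interior unknowns of subdomain $i$, so that $k_m=2$. The matrix $B_i-S_i$ has rank at most 2, which gives $\nu_i\le2$ for $\tau=1$. Moreover, $\kappa(B_i)\le(\ell+1)^2$. For $\theta\ge4$, take $\gamma=\theta/2$, so that $\rho_\gamma\ge\theta$. By (4.2) and (4.3), the orthogonal ALS satisfies (5.1) for all $\sigma\ge0$, and

$$\dim\mathcal Z\le2N\left\lceil\frac{2\ln(\ell+1)}{\ln\theta}\right\rceil .$$

For $\theta\ge4$ and $\ell\ge2s^2$, this bound and that of Theorem 5.1 are both within absolute constant factors of $N\ln\ell/\ln\theta$.

## 6. Conclusion

We studied τ-filtering subspaces whose projection is orthogonal for a prescribed inner product. Their smallest dimension is no longer an eigenvalue count, and computing it is NP-hard. Once the threshold is relaxed by a factor $\gamma>1$, it exceeds the eigenvalue count by a factor of at most $\lceil\ln\kappa/(2\operatorname{arccosh}\sqrt\gamma)\rceil$, and this factor is exact in the worst case. With a Boolean partition of unity, the construction gives a coarse space that has a stable orthogonal projection and serves all shifts and fractional powers of the matrix.

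Two questions remain. The construction uses the spectral projectors of the subdomain matrices, and we have not studied cheaper approximations or performed numerical experiments. We also do not know whether $d(\tau)$ can be approximated within a constant factor in polynomial time for an individual pair, even with a constant relaxation of the threshold.
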